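\documentclass[reqno]{amsart}
\usepackage{amssymb}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\M}{\mathcal{M}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\begin{document}

\title[Universally Optimal Controls and Time Changes]{A Time-Change Characterization of Universally Optimal Controls, with Applications to Ruin Problems and Vector Martingales}
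\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the problem of steering a process on a compact metric space to a goal while avoiding an obstacle. The admissible processes are quasi-left-continuous and need not be Markov. At stopping times they may be restarted, or switched to a given strong Markov process $Y$. We prove that $Y$ is optimal for every compact obstacle if and only if each admissible process, whenever it tends to the goal, is turned into a copy of $Y$ that does so too by a randomized, possibly discontinuous time change. Without upward jumps it suffices to test ruin barriers, and then optimality for drawdowns follows. Among spectrally negative L\'evy controls, a constant control with positive mean has this property exactly when the quotients of the Laplace exponents by its own have completely monotone derivatives. This extends the rule of maximizing $\mu/\sigma^2$. As a further application, a continuous local martingale in $\R^d$, $d\ge2$, which tends to infinity and whose covariance rate satisfies $\tr a\le\kappa\lambda_{\min}(a)$, can be time changed into the isotropic $\alpha$-stable process if $0<\alpha<2$ and $\alpha\le d+2-\kappa$. This bound is sharp.
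\end{abstract}

\keywords{Time change, hitting probability, stochastic ordering, ruin problem, drawdown, stable process}
\subjclass[2020]{93E20, 60J45, 60G44, 91G05}

\maketitle

\section{Introduction}\label{sec:intro}\noindent
Consider a process which a controller wants to bring to a goal without touching an obstacle $B$. For the surplus of an insurer the goal is $+\infty$, the obstacle is a half-line, and touching it means ruin. Usually the best control depends on $B$. One-dimensional diffusions are a well-known exception: by a theorem of Pestien and Sudderth \cite{ps}, one should always maximize the ratio $\mu/\sigma^2$ of drift to variance. B\"auerle and Bayraktar \cite{bb} explained this by a time change, after which the maximizing process dominates each competitor stochastically. When the maximal ratio is constant, they deduced that the same process minimizes drawdown probabilities. Angoshtari, Bayraktar and Young \cite{aby} then found the same coincidence, by verification, in an investment model with a state-dependent ratio, and described it as unexpected.

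These arguments need one dimension and continuous paths. They leave open whether the time change is just a convenient device or the actual reason why one control solves so many problems. We show that it is the reason, on a general state space and with arbitrary jumps.

Let $Y$ be a strong Markov process. Let the admissible processes be quasi-left-continuous, and suppose that they can be restarted, and switched to $Y$, at stopping times. Call $Y$ \emph{universally optimal} if, for every compact obstacle, it maximizes the probability of tending to the goal without touching the obstacle. Theorem \ref{thm:main} states that this holds if and only if every admissible $X$ has a nondecreasing family of randomized stopping times $T(t)$ such that
\[
X_{T(t)}=\hat Y_t\quad\text{for all }t\ge0,\ \text{ whenever $X$ tends to the goal.}
\]
Here $\hat Y$ is a copy of $Y$ which tends to the goal whenever $X$ does. In other words, the optimal process is obtained from any competitor by cutting out pieces of the path, without looking into the future. It is therefore optimal for every criterion that is improved by such cuts. A universally optimal control need not exist, and the theorem says exactly what it means for a candidate to be one. We draw three consequences.

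First, for risk processes without upward jumps only ruin barriers have to be tested, where a path that does not tend to the goal is counted as ruined. A Markov control that is optimal for all barriers then minimizes all drawdowns and numbers of downcrossings, jointly and in the stochastic order (Theorem \ref{thm:ruin}). So the coincidence observed in \cite{bb,aby} is a general principle.

Second, for controlled L\'evy processes the condition can be checked. In the spectrally negative case, a control with Laplace exponent $\psi_*$ and positive mean is universally optimal if and only if $(\psi/\psi_*)'$ is completely monotone for every available exponent $\psi$ (Theorem \ref{thm:bernstein}). Without jumps this is the rule of maximizing $\mu/\sigma^2$.

Third, we obtain a sharp multidimensional counterpart of the Dambis--Dubins--Schwarz theorem, the tool on which \cite{bb} rests. In $\R^d$ that theorem requires the covariance rate $a_t$ of a continuous local martingale to be a multiple of the identity, that is, $\tr a_t=d\,\lambda_{\min}(a_t)$. Suppose only that $\tr a_t\le\kappa\lambda_{\min}(a_t)$ with $2\le d<\kappa<d+2$, and that the martingale tends to infinity. Then it can still be time changed into a fixed L\'evy process, the isotropic stable process of index $d+2-\kappa$. No larger index works for the whole class, and for $\kappa>d+2$ no nonconstant process does (Theorem \ref{thm:stable}).

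The closest earlier results belong to potential theory. Blumenthal, Getoor and McKean \cite{bgm} proved that Markov processes with the same hitting distributions differ by a time change. For transient processes, Glover \cite{glover} and Fitzsimmons \cite{fitz} showed that equal hitting probabilities suffice. Shih \cite{shih} showed that domination of hitting distributions corresponds to killing followed by a time change. In Theorem \ref{thm:main} we have only inequalities between hitting probabilities, and one of the two processes is not Markov. For two isolated processes such a statement is false (Example \ref{ex:switch}). What makes it true is the controller's freedom to switch.

Discontinuous time changes go back to Bochner's subordination and to Monroe's embedding of semimartingales in Brownian motion \cite{monroe}. For pairs of subordinators and of L\'evy processes they were studied by Bertoin \cite{bertoin}, who also uses quotients of exponents, and by Simon \cite{simon}. Our proof borrows the filling scheme from Rost \cite{rost} and the compactness of randomized stopping times from Baxter and Chacon \cite{bc}.

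The next section contains the model, the main theorem and its proof. Section \ref{sec:special} treats L\'evy controls and vector martingales, and Section \ref{sec:ruin} treats ruin problems.

\section{The Model}\label{sec:model}\noindent
Let $S$ be a compact metric space with $\dist\le1$, let $\partial\in S$ be the goal, and put $E=S\setminus\{\partial\}$. All paths are c\`adl\`ag. A path $\omega$ \emph{succeeds} if $\omega(t)\to\partial$ as $t\to\infty$, and $\Sigma$ denotes the set of these paths. We put $\omega(\infty)=\partial$ for $\omega\in\Sigma$ and $\omega(\infty)=\dagger$ otherwise, where $\dagger\notin S$ is an extra point. The entry time of a set $B$ is $D_B=\inf\{t\ge0:\omega(t)\in B\}$. All measures are completed.

The candidate for optimality is a process $Y$ on $S$ with laws $\bP_x$, Borel in $x$, and semigroup $(P_t)$. We assume that $Y$ is strong Markov for its right-continuous filtration and that $\partial$ is absorbing. For compact $B\subset E$, possibly empty, let
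\[
v_B(x)=\bP_x(Y\in\Sigma,\ D_B=\infty).
\]

The control problem is given by a class $\A$ of \emph{admissible} $S$-valued processes. Each $X\in\A$ is adapted and quasi-left-continuous on some space $(\Omega,\F,(\F_t),\PP)$ satisfying the usual conditions. Its initial state may be random. For every $X\in\A$ and every stopping time $\sigma$ we require the following.
\begin{itemize}
\item[(A1)] \emph{Restarting.} If $\PP(\sigma<\infty)>0$, then $(X_{\sigma+t})_{t\ge0}$ is admissible under $\PP(\,\cdot\mid\sigma<\infty)$ with the filtration $(\F_{\sigma+t})$.
\item[(A2)] \emph{Switching.} Some member of $\A$ has the law of the process which follows $X$ before $\sigma$ and, given $\F_\sigma$, continues on $\{\sigma<\infty\}$ with law $\bP_{X_\sigma}$.
\end{itemize}
These are the usual closure properties of a model in which the local characteristics of a semimartingale are chosen from a set depending on the current state, and $Y$ comes from a feedback control. The model of \cite{bb} is an example.

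\begin{definition}\label{def:opt}
We call $Y$ \emph{universally optimal} if, for all $X\in\A$ and all compact $B\subset E$,
\begin{equation}\label{eq:opt}
\PP\big(X\in\Sigma,\ D_B(X)=\infty\big)\le\E\, v_B(X_0).
\end{equation}
\end{definition}

An \emph{extension} of the space of $X$ is a larger probability space with a right-continuous filtration $\G_t\supset\F_t$ for which all $(\F_t)$-martingales remain martingales. It adds randomness but no information about the future of $X$. A \emph{time change} is a nondecreasing right-continuous family $(T(t))_{t\ge0}$ of $(\G_t)$-stopping times with values in $[0,\infty]$.

\begin{definition}\label{def:emb}
Let $\nu$ be the law of $X_0$. We say that $Y$ is \emph{embedded} in $X$ if some extension carries a time change $T$ and a process $\hat Y$ with law $\bP_\nu$ and $\hat Y_0=X_0$, such that almost surely
\begin{itemize}
\item[(E1)] $\hat Y_t=X_{T(t)}$ for all $t$ with $T(t)<\infty$;
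\item[(E2)] if $X$ succeeds, then $\hat Y$ succeeds and $\hat Y_t=X_{T(t)}$ for all $t$.
\end{itemize}
\end{definition}

Thus $\hat Y$ is read off from $X$, except that on a failing path of $X$ we may wait forever for the next value. If $X$ succeeds almost surely, then $(X_{T(t)})_{t\ge0}$ simply has the law of $Y$.

A \emph{score} is a universally measurable path functional $\Phi\ge0$ which vanishes off $\Sigma$ and satisfies $\Phi(\omega\circ\tau)\ge\Phi(\omega)$ whenever $\tau:[0,\infty)\to[0,\infty]$ is nondecreasing and right-continuous and both $\omega$ and $\omega\circ\tau$ succeed.

\begin{theorem}\label{thm:main}
Under the assumptions above, the following are equivalent.
\begin{itemize}
\item[(a)] $Y$ is universally optimal.
\item[(b)] $Y$ is embedded in every $X\in\A$.
\item[(c)] $\E\,\Phi(X)\le\bE_\nu\Phi(Y)$ for every score $\Phi$ and every $X\in\A$, where $\nu$ is the law of $X_0$.
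\end{itemize}
\end{theorem}

The proof needs three lemmas. The first replaces hard obstacles by soft ones. For a bounded Borel function $q\ge0$ put
\[
w_q(x)=\bE_x\Big[\exp\Big(-\int_0^\infty q(Y_t)\,dt\Big);\ Y\in\Sigma\Big],\qquad w_q(\dagger)=0 .
\]
In particular $w_0=v_\emptyset$. The lemma is a local form of the principle that hitting probabilities determine the balayage order, compare \cite{rost,fitz}. The fixed point in its proof is a discounted filling scheme.

\begin{lemma}\label{lem:soft}
Assume {\rm(a)}. Let $A\subset E$ be compact and let $q\ge0$ be bounded, Borel and zero off $A$. If $X\in\A$ and $\rho\le D_A(X)$ is a stopping time, then
\[
\E\, w_q(X_\rho)\le\E\, w_q(X_0).
\]
\end{lemma}

\begin{proof}
Let $m$ be the signed measure $\PP(X_\rho\in\cdot)-\PP(X_0\in\cdot)$ on $S$. For compact $B\subset A$, the process switched at $\rho$ succeeds and avoids $B$ with probability $\E[v_B(X_\rho);X_\rho\ne\dagger]$. By (A2) and \eqref{eq:opt},
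\begin{equation}\label{eq:mB}
m(v_B)\le0\quad\text{for all compact }B\subset A.
\end{equation}
We have to show that $m(w_q)\le0$.

Fix $\beta>0$, a constant $n>\sup q$, and an independent exponential time $e_\beta$ of rate $\beta$. For bounded Borel $p\ge0$ define
\[
U_pf(x)=\bE_x\int_0^\infty e^{-\beta t-\int_0^tp(Y_s)ds}f(Y_t)\,dt,\qquad w_p^\beta=\beta U_pw_0 .
\]
Then $w_p^\beta(x)=\bE_x[\exp(-\int_0^{e_\beta}p(Y_s)ds);Y\in\Sigma]$. For every $p$ vanishing off $A$ we thus have
\begin{equation}\label{eq:disc}
|w_p^\beta-w_p|(x)\le r_\beta(x):=\bP_x\Big(Y\in\Sigma,\ \int_{e_\beta}^\infty1_A(Y_t)\,dt>0\Big).
\end{equation}
A successful path eventually stays outside $A$, so $r_\beta\to0$ pointwise as $\beta\downarrow0$. The Markov property gives the resolvent identity
\begin{equation}\label{eq:res}
U_p-U_{p'}=U_p\,(p'-p)\,U_{p'} .
\end{equation}

On finite signed measures, the map
\[
\eta\mapsto\big(m+n1_A\eta^++n1_{S\setminus A}\eta\big)U_n
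\]
is a contraction in total variation with constant $n/(n+\beta)$. Let $\eta$ be its fixed point. Choose a Borel set $H\subset A$ with $\eta\le0$ on $H$ and $\eta\ge0$ on $A\setminus H$. Then $\eta=(m+n1_{S\setminus H}\eta)U_n$. This linear equation has only one solution, and by \eqref{eq:res} it is solved by $mU_{n1_H}$. Hence $\eta=mU_{n1_H}$, and \eqref{eq:res} yields
\[
m(w^\beta_{n1_H})-m(w^\beta_p)=\eta\big((p-n1_H)\,w_p^\beta\big).
\]
The right side is nonnegative for $p=q$, and nonpositive for $p=k1_H$ with $k\ge n$. So $m(w_q^\beta)\le m(w^\beta_{k1_H})$. Using \eqref{eq:disc} and letting $k\to\infty$, we obtain
\begin{equation}\label{eq:pen}
m(w_q)\le m(\bar w)+2|m|(r_\beta),\qquad \bar w(x):=\bP_x(Y\in\Sigma,\ R=\infty),
\end{equation}
where $R=\inf\{t:\int_0^t1_H(Y_s)ds>0\}$.

Let $F=\{y:\bP_y(R=0)=1\}$. This set is Borel, and it lies in $A$ because $A$ is closed. By the strong Markov property at $R$, we have $Y_R\in F$ almost surely on $\{R<\infty\}$. For compact $B\subset F$, the strong Markov property at $D_B$ shows that $D_B<\infty$ implies $R<\infty$. Therefore
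\[
0\le v_B(x)-\bar w(x)\le\bP_x(R<\infty,\ Y_R\in F\setminus B).
\]
By inner regularity, $B$ can be chosen so that the $|m|$-integral of the right side is arbitrarily small. So \eqref{eq:mB} gives $m(\bar w)\le0$. Now \eqref{eq:pen} gives $m(w_q)\le2|m|(r_\beta)$, and we let $\beta\downarrow0$.
\end{proof}

The second lemma shows that stopping $X$ does as well as one step of $Y$, for any reward. The point is that the value of a stopping problem is itself of the form $1-w_q$, with a soft obstacle $q$ located in the stopping region. Let $\Gamma_1<\Gamma_2<\cdots$ be the points of an independent Poisson process of rate $n$, and put $K_nf(x)=\bE_xf(Y_{\Gamma_1})$.

\begin{lemma}\label{lem:step}
Assume {\rm(a)}. Let $f$ be bounded and Borel on $S$, and put $f(\dagger)=\sup_Sf$. Let $Q=P_tK_n$ for some $t\ge0$ and $n\ge1$. For every $X\in\A$, every stopping time $\sigma$ and every $\varepsilon>0$ there is a stopping time $\rho\ge\sigma$ with
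\[
\E[f(X_\rho);\sigma<\infty]\ge\E[Qf(X_\sigma);\sigma<\infty]-\varepsilon .
\]
\end{lemma}

\begin{proof}
By (A1) we may take $\sigma=0$. If $f(\partial)=\sup f$, then $\rho=\infty$ works. Otherwise we normalize so that $f(\partial)=0$ and $\sup f=1$. Let $\nu$ be the law of $X_0$. Choose a compact $C\subset E$ with $\nu Q(E\setminus C)\le\varepsilon/2$ and put $g=f^+1_C$. Then $\nu Qg\ge\nu Qf-\varepsilon/2$.

Define $u_0=1-w_0$ and $u_{j+1}=K_n(g\vee u_j)$. Since $K_nu_0=u_0$, this sequence increases. Since $g\le1-v_C$ and $K_nv_C\ge v_C$, it is bounded by $1-v_C$. Its limit $u$ is Borel and satisfies
\begin{equation}\label{eq:u}
u=K_n(g\vee u),\qquad v_C\le1-u\le w_0 .
\end{equation}
Let $H=\{g>u\}\subset C$. Put $\theta=(g-u)/(1-u)$ on $H$ and $\theta=0$ elsewhere. Then $0\le\theta\le1$ and $1-(g\vee u)=(1-\theta)(1-u)$. Iterating \eqref{eq:u} gives
\[
1-u(x)=\bE_x\Big[\prod_{i\le j}\big(1-\theta(Y_{\Gamma_i})\big)\,(1-u)(Y_{\Gamma_j})\Big].
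\]
By the bounds in \eqref{eq:u} and the Markov property, we get an upper bound on replacing the last factor by $1_{\{Y\in\Sigma\}}$. We get a lower bound on replacing it by the indicator that $Y$ succeeds and avoids $C$ from time $\Gamma_j$ on. The two bounds have the same limit as $j\to\infty$, so
\[
1-u(x)=\bE_x\Big[\prod_{i\ge1}\big(1-\theta(Y_{\Gamma_i})\big);\ Y\in\Sigma\Big]=w_{n\theta}(x).
\]
Clearly $P_tw_{n\theta}\ge w_{n\theta}$. Hence $u\ge P_tu\ge Qg$.

Choose increasing compact sets $A_j\subset H$ with $\nu K_n(H\setminus A_j)\to0$. Under $\bP_\nu$ the process $Y$ spends no time in $H\setminus\bigcup_jA_j$. So for $A=A_j$ with $j$ large, the function $q=n\theta1_A$ satisfies $\nu(1-w_q)\ge\nu(u)-\varepsilon/2$.

Take $\rho=D_A(X)$, so that $X_\rho\in A\cup\{\partial,\dagger\}$. On $A$ we have $f=g>u\ge1-w_q$, and at $\partial$ and $\dagger$ we have $f=1-w_q$. Lemma \ref{lem:soft} now gives
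\[
\E f(X_\rho)\ge1-\E\, w_q(X_\rho)\ge\nu(1-w_q)\ge\nu(u)-\varepsilon/2\ge\nu Qf-\varepsilon.\qedhere
\]
\end{proof}

The third lemma is a standard consequence of quasi-left-continuity. Put
\[
o_\delta(s)=\sup_{0\le v\le\delta}\dist(X_s,X_{s+v}).
\]

\begin{lemma}\label{lem:qlc}
For $X\in\A$ and $M<\infty$ we have $\sup_\sigma\E[o_\delta(\sigma);\sigma\le M]\to0$ as $\delta\downarrow0$, where $\sigma$ runs over all stopping times.
\end{lemma}

\begin{proof}
Fix $\varepsilon>0$ and let $J_1,J_2,\dots$ be the successive times of jumps larger than $\varepsilon$. They are totally inaccessible, so the compensator $C^i$ of $1_{[J_i,\infty)}$ is continuous, with $\E\, C^i_\infty\le1$. By dominated convergence,
\[
\sup_\sigma\PP(\sigma<J_i\le\sigma+\delta)\le\E\sup_{s}(C^i_{s+\delta}-C^i_s)\to0\qquad(\delta\downarrow0).
\]
Also $\PP(J_i\le M+1)\to0$ as $i\to\infty$. Hence the probability that $\sigma\le M$ and $(\sigma,\sigma+\delta]$ contains some $J_i$ tends to zero, uniformly in $\sigma$. Finally, for each c\`adl\`ag path and all sufficiently small $\delta$, we have $o_\delta(s)\le2\varepsilon$ for every $s\le M$ such that $(s,s+\delta]$ contains no $J_i$. So the upper limit in question is at most $2\varepsilon$.
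\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Under (b) we have $\Phi(X)\le\Phi(\hat Y)$ almost surely, which gives (c). The indicator of $\Sigma\cap\{D_B=\infty\}$ is a score, so (c) implies (a). Now assume (a), fix $X\in\A$, and let $\nu$ be the law of $X_0$.

\smallskip\noindent\emph{Step 1: approximate embeddings.}
Let $\Q_+$ be the set of nonnegative rationals. A \emph{sampling} is a family $(\tau_r,Z_r)_{r\in\Q_+}$ in which the $\tau_r$ are nondecreasing $(\F_t)$-stopping times with $\tau_0=0$, and the $Z_r$ are $S$-valued random variables with
\begin{equation}\label{eq:samp}
Z_r=X_{\tau_r}\quad\text{on }\{\tau_r<\infty\}\cup\{X\in\Sigma\}.
\end{equation}
We claim that the $\bP_\nu$-law of $(Y_r)_{r\in\Q_+}$ lies in the weakly closed convex hull of the laws of the families $(Z_r)$. The space $S^{\Q_+}$ is compact, and continuous functions of finitely many coordinates are dense in $C(S^{\Q_+})$. By the Hahn--Banach theorem it is therefore enough to show
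\begin{equation}\label{eq:HB}
\sup_{\text{samplings}}\E F(Z_{r_0},\dots,Z_{r_N})\ge\bE_\nu F(Y_{r_0},\dots,Y_{r_N})
\end{equation}
for $F\in C(S^{N+1})$ and rationals $0=r_0<\dots<r_N$.

Fix $n\ge1$ and $\varepsilon>0$. Put $Q_k=P_{r_k-r_{k-1}}K_n$ and $F_N=F$, and define
\[
F_{k-1}(y_0,\dots,y_{k-1})=\int F_k(y_0,\dots,y_{k-1},y)\,Q_k(y_{k-1},dy).
\]
Each $F_k$ is Borel. It is uniformly continuous in $(y_0,\dots,y_{k-1})$, uniformly in $y_k$, because these variables enter only through $F$.

We construct stopping times $\rho_k$ and $\F_{\rho_k}$-measurable variables $V_k$, starting with $\rho_0=0$ and $V_0=X_0$. Suppose this is done up to $k-1$. Partition $S^k$ into finitely many Borel cells, and choose bounded Borel functions $f_i$ with $|F_k(z,y)-f_i(y)|\le\varepsilon$ for all $z$ in cell $i$ and all $y\in S$. Put $f_i(\dagger)=\sup f_i$, and let $I$ be the index of the cell containing $(V_0,\dots,V_{k-1})$.

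Apply Lemma \ref{lem:step} to $f_i$ and to the stopping time which equals $\rho_{k-1}$ on $\{I=i\}$ and $\infty$ elsewhere. Pasting the results together, we get a stopping time $\rho_k\ge\rho_{k-1}$ with
\[
\E f_I(X_{\rho_k})\ge\E\,(Q_kf_I)(V_{k-1})-\varepsilon .
\]
The event $\{\rho_{k-1}=\infty\}$ causes no loss here. On it, either $X_\infty=V_{k-1}=\partial$, which is absorbing, or $X_\infty=\dagger$, where $f_I$ is maximal. Set $V_k=X_{\rho_k}$ if $X_{\rho_k}\neq\dagger$. Otherwise let $V_k=y_I$, where $y_i\in S$ is a point with $f_i(y_i)\ge\sup f_i-\varepsilon$. Then
\[
\E F_k(V_0,\dots,V_k)\ge\E F_{k-1}(V_0,\dots,V_{k-1})-4\varepsilon .
\]
Putting $(\tau_r,Z_r)=(\rho_k,V_k)$ for $r_k\le r<r_{k+1}$, with $r_{N+1}=\infty$, defines a sampling. As $\varepsilon$ is arbitrary, the left side of \eqref{eq:HB} is at least
\[
\nu(F_0)=\bE_\nu F(Y_0,Y_{r_1+\Gamma_1},\dots,Y_{r_N+\Gamma_N}).
\]
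Letting $n\to\infty$ proves \eqref{eq:HB}, since $Y$ is right-continuous.

\smallskip\noindent\emph{Step 2: passage to the limit.}
Let $\Xi=([0,\infty]\times S)^{\Q_+}$, with coordinates again called $(\tau_r,Z_r)$. A finite convex combination of samplings is a Markov kernel from $\Omega$ to $\Xi$. By Step 1 there are such kernels $\pi_j$ under which the law of $(Z_r)$ converges to that of $(Y_r)$. Since $\Xi$ is compact and metrizable, a subsequence converges stably to a Markov kernel $\pi$, see \cite[Chapter 2]{hl}. This means that
\begin{equation}\label{eq:stable}
\iint\varphi(\omega,\xi)\,\pi_j(\omega,d\xi)\,\PP(d\omega)\to\iint\varphi(\omega,\xi)\,\pi(\omega,d\xi)\,\PP(d\omega)
\end{equation}
for every bounded $\varphi$ which is measurable in $\omega$ and continuous in $\xi$. Equip $\Omega\times\Xi$ with $\hat\PP=\PP\otimes\pi$. Under $\hat\PP$ the family $(Z_r)$ has the law of $(Y_r)$, and $(\tau_r)$ is nondecreasing with $\tau_0=0$.

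Let $\mathcal H_t$ be the $\sigma$-field on $\Xi$ generated by all $\tau_r\wedge t$. For a continuous function $h$ of these variables, $\int h\,d\pi_j$ is $\F_t$-measurable. So is its weak $L^2$-limit $\int h\,d\pi$. By a monotone class argument, $\pi(\cdot,\Lambda)$ is $\F_t$-measurable for all $\Lambda\in\mathcal H_t$. Consequently $\hat\E[V\mid\F_t\otimes\mathcal H_t]=\E[V\mid\F_t]$ for every integrable $V$ on $\Omega$. By right-continuity, all $(\F_t)$-martingales are martingales for
\[
\G_t=\bigcap_{s>t}\F_s\otimes\mathcal H_s .
\]
We have thus constructed an extension, and each $\tau_r$ is a $(\G_t)$-stopping time.

Next we show that \eqref{eq:samp} holds under $\hat\PP$. Let $c(s)=1$ if $X$ succeeds and $c(s)=e^{-s}$ otherwise, and put
\[
\varphi_\delta(s,z)=\frac{c(s)}\delta\int_0^\delta\dist(X_{s+v},z)\,dv .
\]
For each $\omega$ this extends continuously to $[0,\infty]\times S$. Its value at $s=\infty$ is $\dist(\partial,z)$ if $X$ succeeds and $0$ otherwise. For every sampling and every $M<\infty$,
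\[
\E\,\varphi_\delta(\tau_r,Z_r)\le\sup_\sigma\E[o_\delta(\sigma);\sigma\le M]+e^{-M}+\E\Big[\sup_{s,s'\ge M}\dist(X_s,X_{s'});X\in\Sigma\Big].
\]
By \eqref{eq:stable} the same bound holds for $\hat\E\,\varphi_\delta(\tau_r,Z_r)$. Let $\delta\downarrow0$, using Lemma \ref{lem:qlc} and the right-continuity of $X$, and then let $M\to\infty$. We find that $c(\tau_r)\dist(X_{\tau_r},Z_r)=0$ almost surely on $\{c(\tau_r)>0\}$. This is \eqref{eq:samp}.

Almost surely $(Z_r)$ is the restriction to $\Q_+$ of a c\`adl\`ag path $\hat Y$. This process has law $\bP_\nu$, and $\hat Y_0=X_0$. Define the time change $T(t)=\inf_{r>t}\tau_r$. Letting $r\downarrow t$ in \eqref{eq:samp} gives (E1) and the identity in (E2).

\smallskip\noindent\emph{Step 3: success is inherited.}
Let $N_t$ be the c\`adl\`ag martingale $\PP(X\in\Sigma\mid\F_t)$. By (A1) and \eqref{eq:opt} with $B=\emptyset$,
\[
\E[N_\sigma;\sigma<\infty]\le\E[w_0(X_\sigma);\sigma<\infty]
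\]
for every stopping time $\sigma$. The optional section theorem gives $N_t\le w_0(X_t)$ for all $t$, almost surely. A nonnegative martingale is bounded away from zero on the event that its limit is positive. Since $w_0(\partial)=1$, on $\{X\in\Sigma\}$ we obtain
\[
\inf_tw_0(\hat Y_t)\ge\inf_tN_t>0 .
\]
By L\'evy's zero-one law, $w_0(\hat Y_k)\to1_{\{\hat Y\in\Sigma\}}$ almost surely along the integers. So $\hat Y$ succeeds whenever $X$ does.
\end{proof}

The theorem yields a stochastic comparison of many risk measures at once. For Borel functions $f_n:E^n\to\R$, define on successful paths
\begin{equation}\label{eq:stat}
R(\omega)=\sup\big\{f_n(\omega(t_1),\dots,\omega(t_n)):\ n\ge1,\ t_1\le\dots\le t_n,\ \omega(t_i)\in E\big\},
\end{equation}
and put $R=+\infty$ on failing paths. We call $R$ a \emph{risk statistic}. On the line, examples are the largest loss, the largest absolute or relative drawdown, the number of successive drops of a given size, and the number of downcrossings of an interval.

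\begin{corollary}\label{cor:order}
Let $Y$ be universally optimal and have the same initial law as $X\in\A$. Then, for any risk statistics $R_1,\dots,R_k$,
\[
\big(R_1(Y),\dots,R_k(Y)\big)\le_{st}\big(R_1(X),\dots,R_k(X)\big).
\]
\end{corollary}

\begin{proof}
By (E2), almost surely $R(\hat Y)\le R(X)$ for all risk statistics $R$.
\end{proof}

\begin{example}\label{ex:switch}
Condition (A2) cannot be omitted. Consider two chains on $\{x,y,z,\partial\}$ with unit jump rates. The chain $Y$ jumps from $x$ to $y$ or $z$ with equal probabilities, and from there to $\partial$. The chain $X$ jumps from $x$ to $y$, from $y$ to $z$ or $\partial$ with equal probabilities, and from $z$ to $\partial$. Then \eqref{eq:opt} holds for every $B$ and every initial state.

Start both chains at $x$ and suppose that $Y$ is embedded in $X$. Both visit $z$ with probability $1/2$, so $\hat Y$ visits $z$ exactly when $X$ does. The event $\{\hat Y_1=y\}$ has positive probability, and on it $X$ never visits $z$. But on this event $X$ is at $y$ at the stopping time $T(1)$, and so it visits $z$ with conditional probability $1/2$. This is a contradiction.
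\end{example}

\section{Some Special Problems}\label{sec:special}

\subsection{Controlled L\'evy Processes}\label{sec:levy}
Let $\K$ be a set of L\'evy triplets on $\R^d$, and let $L_k$ be the generator belonging to $k\in\K$. Let $\A_\K$ be the class of $\R^d$-valued semimartingales with absolutely continuous characteristics whose densities $k_t$ lie in $\K$ for $dt\otimes\PP$-almost all $(t,\omega)$. These processes are quasi-left-continuous, and
\[
u(X_t)-\int_0^tL_{k_s}u(X_s)\,ds
\]
is a local martingale for $u\in C_b^\infty$, see \cite[Chapter II]{js}. Let $Y$ be the L\'evy process with triplet $k_*\in\K$. Then (A1) and (A2) hold.

We take for $S$ either the one-point compactification $\R^d\cup\{\partial\}$ or, if $d=1$, the interval $[-\infty,\infty]$ with $\partial=+\infty$. The added points are absorbing for $Y$. Put $h_B(x)=\bP_x(D_B<\infty)$ and assume that
\begin{equation}\label{eq:trans}
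Y_t\to\partial\ \text{ a.s.},\qquad \lim_{x\to\partial}h_B(x)=0\ \text{ for every compact }B\subset\R^d .
\end{equation}
On $[-\infty,\infty]$ the second condition follows from the first. Since $Y$ is transient, the potential operator $Gg(x)=\bE_x\int_0^\infty g(Y_t)dt$ maps $C_c^\infty$ into $C_b^\infty$, and $L_{k_*}Gg=-g$.

\begin{theorem}\label{thm:levy}
Assume \eqref{eq:trans}. Then $Y$ is universally optimal in $\A_\K$, or equivalently is embedded in every member of $\A_\K$, if and only if
\begin{equation}\label{eq:crit}
L_kGg(x)\ge0\quad\text{for all }k\in\K,\ \ 0\le g\in C_c^\infty,\ \ x\notin\supp g .
\end{equation}
\end{theorem}

\begin{proof}
Let $Y$ be universally optimal. Let $X$ be the L\'evy process with triplet $k$, started at $x\notin A=\supp g$, and let $\rho=t\wedge D_A$. We have $(1-w_{\varepsilon g})/\varepsilon\uparrow Gg$ on $\R^d$ as $\varepsilon\downarrow0$. So Lemma \ref{lem:soft} gives
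\[
0\le\E\, Gg(X_\rho)-Gg(x)=\E\int_0^\rho L_kGg(X_s)\,ds .
\]
Dividing by $t$ and letting $t\downarrow0$ proves \eqref{eq:crit}.

Conversely, assume \eqref{eq:crit}. It is enough to prove \eqref{eq:opt} for compact $B\subset\R^d$, since compact subsets of $[-\infty,\infty)$ then follow by a monotone limit. Let $B^\varepsilon$ be the closed $\varepsilon$-neighbourhood of $B$. Put $u=h_{B^\varepsilon}*\chi$, where $\chi$ is a smooth probability density supported in the ball of radius $\varepsilon$. Then $u\in C_b^\infty$, and $u$ is an average of the functions $h_{B^\varepsilon+y}$ with $|y|\le\varepsilon$.

It follows that $h_B\le u\le1$, that $u(x)\to0$ as $x\to\partial$, and that $P_tu\le u$. The strong Markov property also gives $\bE_xu(Y_{t\wedge D})=u(x)$ for $D=D_{B^{2\varepsilon}}$. Hence $g=-L_{k_*}u$ is smooth and nonnegative, and it vanishes off $B^{2\varepsilon}$. Since $P_tu\to0$ as $t\to\infty$, we have $u=Gg$.

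For $X\in\A_\K$, condition \eqref{eq:crit} now shows that $u(X_{t\wedge D})$ is a bounded submartingale. It tends to zero on $\{X\in\Sigma,D=\infty\}$. Therefore
\[
\PP(X\in\Sigma,\ D_{B^{2\varepsilon}}=\infty)\le1-\E\, u(X_0)\le\E\, v_B(X_0).
\]
Finally let $\varepsilon\downarrow0$. If a successful path visits every $B^{2\varepsilon}$, then the entry times increase to a finite limit. By quasi-left-continuity, $X$ is almost surely in $B$ at that time. So the left side converges to the left side of \eqref{eq:opt}.
\end{proof}

The first half of the proof uses \eqref{eq:opt} only for deterministic initial states. In $\A_\K$ it is therefore enough to test those.

As an illustration, let $Y$ be a real Brownian motion with drift $m>0$ and volatility $s>0$. Its potential density is $m^{-1}\min\{1,e^{-2m(x-y)/s^2}\}$. For a competitor with drift $\mu$, volatility $\sigma>0$ and no jumps, \eqref{eq:crit} becomes $\mu/\sigma^2\le m/s^2$.

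\subsection{Continuous Martingales in Several Dimensions}
Let $\kappa>d\ge2$. Let $\M_\kappa$ be the class of continuous local martingales in $\R^d$ with $X_0=0$ and $d\langle X\rangle_t=a_t\,dt$, such that
\[
\tr a_t\le\kappa\,\lambda_{\min}(a_t)\qquad\text{and}\qquad|X_t|\to\infty\ \text{ a.s.}
\]
The covariance rate $a_t$ may depend on the whole past, and no regularity is assumed.

\begin{theorem}\label{thm:stable}
Let $0<\alpha<2$. The following are equivalent.
\begin{itemize}
\item[(a)] For every $X\in\M_\kappa$ there is, on an extension, a finite time change $T$ such that $(X_{T(t)})_{t\ge0}$ is the isotropic $\alpha$-stable process started at $0$.
\item[(b)] $\alpha\le d+2-\kappa$.
\end{itemize}
If $\kappa>d+2$, the only $\R^d$-valued process that can be obtained in law from every $X\in\M_\kappa$ by a time change is the constant $0$.
\end{theorem}

\begin{proof}
Let $Y$ be the stable process and $\gamma=d-\alpha>0$. The potential density of $Y$ is a constant multiple of $|x-y|^{-\gamma}$, and \eqref{eq:trans} holds on the one-point compactification. For $x\ne0$ and $e=x/|x|$,
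\begin{equation}\label{eq:landis}
\tr\big(a\,\nabla^2|x|^{-\gamma}\big)=\gamma|x|^{-\gamma-2}\big((\gamma+2)\,e^\top ae-\tr a\big).
\end{equation}
Let $\K$ consist of the triplet of $Y$ and of all driftless Gaussian triplets with $\tr a\le\kappa\lambda_{\min}(a)$. Under (b) we have $\gamma+2\ge\kappa$, so \eqref{eq:landis} is nonnegative and \eqref{eq:crit} holds. By Theorem \ref{thm:levy}, $Y$ is embedded in each $X\in\M_\kappa$. As $X$ succeeds almost surely, $\hat Y_t=X_{T(t)}$ for all $t$. As $\hat Y_t\ne\partial$, the time change is finite. This proves (a).

For the converse fix $y\ne0$ and put $e=(x-y)/|x-y|$. Let $X$ be the driftless diffusion started at $0$ with covariance
\[
a(x)=ee^\top+\frac{\kappa-1}{d-1}\,(I-ee^\top).
\]
Here $\tr a=\kappa$ and $\lambda_{\min}(a)=1$. By It\^o's formula, $|X-y|$ is a Bessel process of dimension $\kappa>2$. So $X$ never reaches $y$ and belongs to $\M_\kappa$. For $r<|y|$ it visits the closed ball $B(y,r)$ with probability $(r/|y|)^{\kappa-2}$. Any process $Z$ obtainable from all members of $\M_\kappa$ therefore satisfies
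\begin{equation}\label{eq:ball}
\PP\big(Z\text{ visits }B(y,r)\big)\le(r/|y|)^{\kappa-2},\qquad 0<r<|y| .
\end{equation}
For the stable process and $B=B(y,1)$ with $|y|\ge2$, the strong Markov property gives
\[
h_B(0)\ge \frac{G1_B(0)}{\sup G1_B}\ge c\,|y|^{\alpha-d}
\]
with a constant $c>0$. Letting $|y|\to\infty$ shows that (a) implies (b).

Finally let $\kappa>d+2$. A compact subset of $\R^d\setminus\{0\}$ is covered by $O(r^{-d})$ balls of radius $r$ centred in it. Summing \eqref{eq:ball} and letting $r\downarrow0$ shows that $Z$ almost surely never visits this set.
\end{proof}

The subsolution property \eqref{eq:landis} is classical. It underlies the estimates of Landis \cite{landis} for elliptic equations in terms of Riesz capacities. Theorem \ref{thm:stable} shows that the process belonging to the Riesz kernel is actually contained in the path of $X$.

If $\kappa<2d-2$, the condition $|X_t|\to\infty$ follows from $\int_0^\infty\tr a_t\,dt=\infty$. For $d\ge4$ this covers the whole range $d<\kappa<d+2$. To see it, note that $\tr a\ge\frac{\kappa}{\kappa-d+1}\lambda_{\max}(a)$, and that the fraction exceeds $2$. So $(1+|X_t|^2)^{-\varepsilon}$ is a supermartingale for small $\varepsilon>0$. It converges, and its limit is zero because $X$ is unbounded.

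The theorem also transfers path properties from $Y$ to $X$. For example, isotropic stable processes in $\R^3$ have double points when $\alpha>3/2$, see \cite{taylor}. Hence, for $d=3$ and $\kappa<7/2$, the path of every $X\in\M_\kappa$ almost surely contains a nontrivial closed loop.

\section{Minimizing the Probability of Ruin}\label{sec:ruin}\noindent
Let $S=[l,r]\subset[-\infty,\infty]$ and $\partial=r$. A path \emph{survives} the barrier $b\in[l,r)$ if it stays strictly above $b$ and tends to $r$. Otherwise it is \emph{ruined}. The requirement of tending to $r$ keeps the controller from escaping ruin by standing still. In the standard reinsurance models it holds almost surely on paths that stay above the barrier, see \cite[Chapter 2]{schmidli}.

\begin{theorem}\label{thm:ruin}
In the model of Section \ref{sec:model}, suppose that neither $Y$ nor any admissible process jumps upwards or leaves $l$ after reaching it. Then $Y$ minimizes the probability of ruin for every barrier, among admissible processes with the same initial law, if and only if $Y$ is embedded in every admissible process. In that case $Y$ minimizes all risk statistics \eqref{eq:stat} jointly in the stochastic order.
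\end{theorem}

\begin{proof}
Let $B\subset[l,r)$ be compact and nonempty, and let $b=\max B$. A successful path without upward jumps which is ever at or below $b$ must take the value $b$. So a path succeeds and avoids $B$ exactly when it survives the barrier $b$. Also, it succeeds exactly when it survives the barrier $l$. Hence optimality for all barriers is the same as universal optimality. Now apply Theorem \ref{thm:main} and Corollary \ref{cor:order}.
\end{proof}

In particular, for every Borel function $g$, the process $Y$ maximizes the probability of succeeding without a drawdown, that is, without times $s\le t$ such that $X_s,X_t<r$ and $X_t\le g(X_s)$. In the diffusion model of \cite{bb}, the hypothesis is the known optimality of the ratio rule, and the maximal ratio may depend on the state.

\subsection{Controlling L\'evy Risk Processes}
We return to the class $\A_\K$ of Section \ref{sec:levy}, with $d=1$ and $\partial=+\infty$, and suppose that no triplet in $\K$ has positive jumps. The Laplace exponent $\psi_k$ is given by $L_ke^{\lambda x}=\psi_k(\lambda)e^{\lambda x}$ for $\lambda\ge0$. We write $\psi_*$ for the exponent of $Y$.

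\begin{theorem}\label{thm:bernstein}
Suppose that $\psi_*'(0+)>0$. The following are equivalent.
\begin{itemize}
\item[(a)] For every initial capital, the constant control $k_*$ minimizes the probability of ruin at the barrier $0$ over $\A_\K$.
\item[(b)] $Y$ is embedded in every $X\in\A_\K$.
\item[(c)] For every $k\in\K$, the function $(\psi_k/\psi_*)'$ is completely monotone on $(0,\infty)$.
\end{itemize}
\end{theorem}

\begin{proof}
By translation invariance, (a) is the same as optimality for all barriers. By Theorem \ref{thm:ruin}, Theorem \ref{thm:levy} and the remark after its proof, both (a) and (b) are equivalent to \eqref{eq:crit}. It remains to show, for fixed $k$, that \eqref{eq:crit} is equivalent to (c). Put $\phi=\psi_k/\psi_*$.

Let $W$ be the scale function of $Y$. It is bounded and nondecreasing, vanishes on $(-\infty,0)$, and has Laplace transform $1/\psi_*$. The potential density of $Y$ is $W(\infty)-W(x-y)$, see \cite[Chapter 8]{kyp}. Thus $Gg$ is a constant minus $W*g$.

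The operator $L_k$ is convolution with a distribution supported in $[0,\infty)$ whose Laplace transform is $\psi_k$. By Taylor's formula this distribution is a sum of derivatives of order at most two of finite measures. Hence $\Delta=L_kW$ is a tempered distribution of order at most two, supported in $[0,\infty)$, with Laplace transform $\phi$. Since $L_kGg=-\Delta*g$, condition \eqref{eq:crit} says that $\Delta\le0$ on $(0,\infty)$. For $j\ge1$, the function $(-1)^{j+1}\phi^{(j)}$ is the Laplace transform of $-z^j\Delta$.

If (c) holds, then $-z\Delta$ is a positive measure by Bernstein's theorem. So $\Delta\le0$ on $(0,\infty)$.

Conversely, let $\Delta\le0$ on $(0,\infty)$, and let $j\ge3$. For a test function $\chi\ge0$, cutting off $z^j\chi(z)$ smoothly in an $\varepsilon$-neighbourhood of $0$ changes it by $O(\varepsilon)$ in $C^2$. Therefore $-z^j\Delta$ is a positive distribution on $\R$, and $(-1)^{j+1}\phi^{(j)}\ge0$.

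For $j=1,2$ we use the growth of $\phi$. Convexity gives $\psi_*(\lambda)\ge\psi_*'(0+)\lambda$, and $\psi_k(\lambda)\ge\psi_k(1)\lambda$ for $\lambda\ge1$. Also $\psi_k(\lambda)=O(\lambda^2)$. So $-C\le\phi(\lambda)\le C\lambda$ on $[1,\infty)$ for some $C$. As $\phi''$ is nondecreasing, the upper bound forces $\phi''\le0$. The lower bound then forces $\phi'\ge0$. This proves (c).
\end{proof}

\subsection{Controlling Risk Processes by Proportional Reinsurance}
Consider the Cram\'er--Lundberg model with unit claim intensity and exponential claims of mean one. The insurer's loading is $\eta>0$ and the reinsurer's loading is $\theta>\eta$. A retention level $u\in[0,1]$ gives
\[
\psi_u(\lambda)=c(u)\lambda-\frac{u\lambda}{1+u\lambda},\qquad c(u)=(1+\theta)u-(\theta-\eta).
\]
We test the control $u=1$. With $R=\eta/(1+\eta)$ and $0<u<1$, partial fractions give
\[
(1+\eta)\frac{\psi_u(\lambda)}{\psi_1(\lambda)}=c(u)-\Big(\frac{u}{1-uR}-c(u)\Big)\frac{1-R}{\lambda+R}-\frac{1-u}{1-uR}\cdot\frac1{\lambda+1/u}.
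\]
For $u=0$ the last term is absent. Since $R<1/u$, the derivative is completely monotone exactly when $u/(1-uR)-c(u)\ge0$. This expression is convex in $u$ and vanishes at $u=1$, where its derivative is $(1+\eta)^2-(1+\theta)$. Hence buying no reinsurance is universally optimal if and only if
\[
1+\theta\ge(1+\eta)^2 .
\]
This is also the familiar condition for $u=1$ to maximize the adjustment coefficient. Exactly under this condition, the surplus without reinsurance is embedded in the surplus under every dynamic reinsurance strategy.

\subsection{Controlling Risk Processes by Prevention}
Now let the claims have an arbitrary fixed distribution. Spending $p\in[0,c]$ of the premium rate $c$ on prevention gives the claim intensity $\beta(p)>0$. Suppose that $p_*$ maximizes $(c-p)/\beta(p)$ and gives a positive mean. Then
\[
\frac{\psi_p(\lambda)}{\psi_*(\lambda)}=\frac{\beta(p)}{\beta(p_*)}-\beta(p)\Big(\frac{c-p_*}{\beta(p_*)}-\frac{c-p}{\beta(p)}\Big)\frac{\lambda}{\psi_*(\lambda)} .
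\]
The last factor is the Laplace transform of the measure $dW$, so condition (c) of Theorem \ref{thm:bernstein} holds. That constant prevention minimizes the probability of ruin was shown in \cite{prev}. By Theorem \ref{thm:ruin}, the same constant control minimizes all drawdowns and all other risk statistics, jointly in the stochastic order.

\end{document}
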